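# The Smoothed Complexity of the Elastic Net and of Sparse Regression with Several Hyperparameters

Claude

*Autonomous unpublished manuscript*

**Abstract.** The elastic net is a standard sparse regression method with two hyperparameters. Its solution is a piecewise rational function of them, and exponentially many pieces can occur. For the Lasso, which has one hyperparameter, a small Gaussian perturbation of the data is known to leave only polynomially many pieces. To our knowledge, no such bound was known for two or more hyperparameters. We prove that, with $p$ features, any fixed number $d$ of hyperparameters and a perturbation of size $\sigma$, the expected number of pieces over the entire parameter space is $\tilde O((p^{3/2}/\sigma)^d)$. We also prove that the exponent of $\sigma$ is optimal. In particular, it is exactly 2 for the elastic net. It follows that the validation error can be minimized globally in expected polynomial time, and that tuning across smoothed tasks needs a number of tasks only logarithmic in $p$. A second argument covers all smooth convex losses, provided that the $\ell_1$ weights are bounded away from zero.

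## 1 Introduction

Sparse regression fits a model and selects its features in a single convex program. The selected features depend on hyperparameters, and there is often more than one. The elastic net (Zou and Hastie, 2005) has an $\ell_1$ weight and an $\ell_2$ weight. When features come from several sources, each source may receive its own $\ell_1$ weight (Boulesteix et al., 2017). The solution has a closed form once its sign pattern is known. The difficulty of exploring all the models is therefore governed by the number of sign patterns that occur.

With one hyperparameter, homotopy methods list the patterns in order (Efron et al., 2004). The list can be exponentially long, both for support vector machines (Gärtner et al., 2012) and for the Lasso (Mairal and Yu, 2012), although it is usually short. Smoothed analysis (Spielman and Teng, 2004) explains such gaps by letting an adversary choose the data and then adding a little noise. Li and Singer (2018) proved that the Lasso path has polynomial smoothed complexity.

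These results do not cover several hyperparameters. A bound along lines is not enough, because a partition of the plane can have arbitrarily many cells while each line meets at most three. Moreover, the ridge weight changes the Hessian, so the cells of the elastic net are curved. Sharma (2026) gives an expected polynomial bound for the Lasso and notes that the closed form does not yield an efficient enumeration when the ridge weight also varies. For the related problem of tuning the elastic net across tasks, the worst-case pseudo-dimension is $\Theta(p)$ (Balcan et al., 2022, 2023).

In this paper, we show that the smoothed complexity is polynomial for every fixed number $d$ of hyperparameters. The expected number of patterns is at most
$$C_d\,(p^{3/2}/\sigma)^d\log^{d+1}(2p/\sigma),$$
with no restriction on the range of the hyperparameters or on the ratio of features to samples. For the elastic net this is $\tilde O(p^3/\sigma^2)$. We also construct instances with polylogarithmically many features and $\tilde\Omega(\sigma^{-d})$ patterns.

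The upper bound has two parts. Patterns that satisfy the optimality conditions with room to spare correspond to well-separated points in $\mathbb R^d$, so there are few of them (Section 3). Every pattern can be given such room by an affine change of the data that the noise nearly hides (Section 4). In Section 5, we turn to general losses, such as the logistic loss, for which no closed form is available. All proofs are collected in the appendix.

**Notations:** We write $\|\cdot\|$ for the Euclidean and spectral norms and $[p]=\{1,\dots,p\}$. The columns of $X$ are $x_j$, and $M(X)=\max_j\|x_j\|$. A subscript set selects coordinates or columns. Given two objects, one of them primed, $\Delta$ denotes a difference; for example, $\Delta(av)=av-a'v'$. The symbol $C$ denotes an absolute constant, and $C_m$ a constant depending only on $m$.

## 2 Basics and Motivations

Let $X\in\mathbb R^{n\times p}$ and $y\in\mathbb R^n$. Partition $[p]$ into groups $G_1,\dots,G_m$, and let $g(j)$ be the group of feature $j$. We study
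$$\min_{w\in\mathbb R^p}\ \frac12\|y-Xw\|^2+\frac\alpha2\|w\|^2+\sum_{g=1}^m\beta_g\|w_{G_g}\|_1,\tag{P}$$
where $\beta$ ranges over $(0,\infty)^m$. We treat two cases together. In the first, $\alpha=0$ and there are $d=m$ hyperparameters. In the second, $\alpha$ ranges over $[0,\infty)$ and $d=m+1$. The elastic net has $m=1$ and $d=2$.

**Definition 1.** A vector $s\in\{-1,0,1\}^p$ is a *pattern* at $(\alpha,\beta)$ if some $w$, with residual $r=y-Xw$, satisfies
$$\begin{aligned}
&s_jw_j\ge0,\quad \langle x_j,r\rangle=\beta_{g(j)}s_j+\alpha w_j&&\text{if }s_j\ne0,\\
&w_j=0,\quad |\langle x_j,r\rangle|\le\beta_{g(j)}&&\text{if }s_j=0.
\end{aligned}\tag{KKT}$$
We denote by $\mathcal S_d(X)$ the set of patterns over all values of the $d$ hyperparameters.

The sign vector of every solution of (P) is a pattern. If $A$ is the support of $s$, then
$$w_A=(X_A^\top X_A+\alpha I)^{-1}\big(X_A^\top y-(\beta_{g(j)}s_j)_{j\in A}\big)\tag{1}$$
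whenever the inverse exists. Thus $|\mathcal S_d(X)|$ bounds the number of formulas needed to describe the solution.

Throughout, $y$ and $\bar X$ are arbitrary subject to $\|y\|=1$ and $M(\bar X)\le1$, and
$$X=\bar X+\sigma Z,\qquad 0<\sigma\le(n+p)^{-1/2},\tag{2}$$
where $Z$ has independent standard Gaussian entries. Rescaling $X$ or $y$ leaves $\mathcal S_d(X)$ unchanged, so a larger $\sigma$ reduces to $\sigma=(n+p)^{-1/2}$. The standard bound $\Pr(\|Z\|>\sqrt n+\sqrt p+t)\le e^{-t^2/2}$ gives
$$\Pr(M(X)>5)\le\Pr\big(\|Z\|>4\sqrt{n+p}\big)\le e^{-2p}.\tag{3}$$

Both $w$ and $r$ can be arbitrarily small, so we normalize them. Let $\Pi$ be the orthogonal projection onto $y^\perp$. A *certificate* of $s$ for $X$ is a tuple $(v,u,z,a,b,c)$ with $\|v\|_1=1$, $u\perp y$, $a,b\ge0$ and $c\in[0,\infty)^m$ such that
$$\Pi Xv=-bu,\qquad X^\top(y+u)=z+av,\tag{4}$$
and
$$\begin{aligned}
&s_jv_j\ge0,\quad z_j=c_{g(j)}s_j&&\text{if }s_j\neq0,\\
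&v_j=0,\quad |z_j|\le c_{g(j)}&&\text{if }s_j=0.
\end{aligned}$$
When $d=m$, we also require $a=0$. We write $\pi_g=\|v_{G_g}\|_1$.

**Lemma 2.** Almost surely, all but at most $2^m$ patterns in $\mathcal S_d(X)$ have a certificate with $c_g\le M(X)\|y+u\|$ for every $g$.

We count the certified patterns in two steps.

**Step 1:** Bound the number of patterns that have a *deep* certificate, in which every inequality has a prescribed slack.

**Step 2:** For each $s$, compare the probability that $s$ has a certificate with the probability that it has a deep one.

## 3 Estimate the Number of Deep Patterns

We first bound the entries of a certificate (Section 3.1). We then compare two certificates (Section 3.2) and derive a packing bound (Section 3.3).

### 3.1 Effective Ranges of a Certificate

**Lemma 3.** (i) Every certificate satisfies
$$\langle c,\pi\rangle+a\|v\|^2+b\|u\|^2\le M(X),\qquad b\|u\|\le M(X),\qquad a\le pM(X).$$
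(ii) For $U\ge144$, the probability that $M(X)\le6$ and that $X$ has some certificate with $\|u\|\ge U$ is at most $74\cdot2^mp^3/(\sigma\sqrt U)$.

Part (ii) takes a union bound over sets of groups, not over supports. As a result, only logarithmically many scales of $\|u\|$ matter.

### 3.2 Comparison of Two Certificates

For two certificates for the same matrix, define
$$\Gamma=\sum_{j=1}^p\big(c'_{g(j)}|v_j|-z'_jv_j\big)+\sum_{j=1}^p\big(c_{g(j)}|v'_j|-z_jv'_j\big).$$
Each term is nonnegative, and it vanishes when $s_j=s'_j$. Thus $\Gamma$ measures how much the two patterns disagree. It is controlled by a few scalars.

**Lemma 4.** Any two certificates for the same matrix satisfy
$$\Gamma\le-\sum_{g=1}^m\Delta c_g\,\Delta\pi_g-\Delta\|u\|\,\Delta(b\|u\|)-\Delta\|v\|\,\Delta(a\|v\|).$$

### 3.3 Packing of Deep Certificates

Fix
$$\eta=\frac{\sigma}{12p},\qquad \zeta=\frac{\eta}{22p}.$$
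A *scale* is a vector $K=(K_0,\dots,K_m)$ with entries in $\{1,2,4,\dots\}$ and $K_g\le8K_0$ for all $g$.

**Definition 5.** A certificate of $s$ is *deep at scale $K$* if, for all $g\in[m]$ and $j\in[p]$:

(i) $K_0/2\le\max\{1,\|u\|\}\le K_0$ and $K_g/2\le\max\{1,c_g\}\le2K_g$;

(ii) $c_g\ge\eta K_g/2$;

(iii) $|v_j|\ge\zeta/(2K_{g(j)})$ if $s_j\ne0$, and $|z_j|\le c_{g(j)}-\eta K_{g(j)}/2$ if $s_j=0$.

Let $\mathcal F_{s,K}$ be the set of matrices with $M(X)\le6$ for which $s$ has such a certificate.

**Lemma 6.** For each scale $K$, a matrix belongs to $\mathcal F_{s,K}$ for at most
$$N=C_m\,(p^{3/2}/\sigma)^d\log^{d-m}(2p)$$
vectors $s$.

This bound is deterministic. Randomness is needed to pass from deep patterns to all patterns.

## 4 The Smoothed Number of Patterns

We carry out Step 2 in Section 4.1, state the main theorems in Section 4.2, and apply them to tuning in Section 4.3.

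### 4.1 Making a Pattern Deep

Fix $s$ and $K$. Let $\tilde s_j=s_j/K_{g(j)}$ and $\omega=1+\zeta\|\tilde s\|_1$, and let $D$ be the diagonal indicator matrix of $\{j:s_j=0\}$. Define
$$T_{s,K}(X)=X(I+B)+\eta\,ys^\top,\qquad B=-\frac\zeta\omega\,\tilde ss^\top-\eta D.$$
The rank-one part of $B$ moves the active coefficients away from zero. The other two terms move the inactive correlations away from their thresholds. The essential property is that $T_{s,K}$ does not depend on the hyperparameters at which $s$ occurs.

**Lemma 7.** If $M(X)\le5$ and $s$ has a certificate as in Lemma 2, then $T_{s,K}(X)\in\mathcal F_{s,K}$ for some scale $K$.

**Lemma 8.** For every $s$, every scale $K$ and every measurable set $\mathcal F$,
$$\Pr\big(T_{s,K}(X)\in\mathcal F\big)\le2\Pr(X\in\mathcal F)^{1-1/(2p)}.$$

### 4.2 Upper and Lower Bounds

**Theorem 9.** Under model (2), for $d\in\{m,m+1\}$,
$$\mathbb E|\mathcal S_d(X)|\le C_m\left(\frac{p^{3/2}}\sigma\right)^d\log^{d+1}\frac{2p}\sigma.$$

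Every hyperparameter, including the ridge weight, can cost a full factor of $1/\sigma$.

**Theorem 10.** Let $m\ge1$, $d\in\{m,m+1\}$ and $k\ge2$. There is an instance of model (2) with $n,p=O(dk^2)$ and $\sigma=2^{-k}(dk)^{-C}$ such that, with probability at least $1/2$,
$$|\mathcal S_d(X)|\ge2^{kd}\ge\frac{\sigma^{-d}}{(d\log_2(1/\sigma))^{Cd}}.$$

Hence no bound of the form $\mathrm{poly}(n,p)\,\sigma^{-d+\varepsilon}$ holds for any $\varepsilon>0$.

### 4.3 Applications to Hyperparameter Tuning

For $\alpha>0$, problem (P) has a unique solution $w^*(\alpha,\beta)$. Given validation data, let
$$V(\alpha,\beta)=\|y_{\rm val}-X_{\rm val}w^*(\alpha,\beta)\|^2.$$

**Corollary 11.** Fix $m$.

(i) A global minimizer of $V$ on any compact box in $(0,\infty)^{m+1}$ can be computed exactly, with its coordinates represented as roots of polynomials. The expected number of arithmetic operations and comparisons is polynomial in $1/\sigma$ and the dimensions of the data.

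(ii) Draw $T$ tasks $(\bar X,y,X_{\rm val},y_{\rm val})$ independently from any distribution over normalized tasks, and perturb each independently as in (2). Let $\ell_t=\min\{1,V_t\}$ be the clipped validation error of task $t$. Then
$$\mathbb E\sup_{\alpha,\beta>0}\left|\frac1T\sum_{t=1}^T\ell_t(\alpha,\beta)-\mathbb E\,\ell_1(\alpha,\beta)\right|\le C_m\sqrt{\frac{\log(2pT/\sigma)}T}.$$

For the elastic net, the pseudo-dimension bound of Balcan et al. (2023) gives $O(\sqrt{p/T})$ in part (ii).

### 4.4 Discussion

We divide the related work into two parts: smoothed analysis, and estimates of how a solution moves with its parameters.

In the first part, the closest results are the one-parameter bounds of Li and Singer (2018) and Sharma (2026). The plan of counting only bases with large slacks and multipliers comes from analyses of the simplex method (Huiberts et al., 2023; Bach and Huiberts, 2025), where the bases lie along a path. Our additions are the $d$-dimensional packing and the map $T_{s,K}$, which works for all hyperparameters at once, including one that enters the Hessian. Our lower bound uses repeated folding, as do Ben-Tal and Nemirovski (2001) and Huiberts et al. (2023). Its new ingredient is a gadget that keeps the folds accurate while the ridge weight varies. Smoothed bounds with several objectives are also known for Pareto sets of binary problems (Röglin and Teng, 2009), where the feasible set is a fixed discrete set.

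In the second part, safe screening methods combine the optimality conditions at two parameter values to confine the dual optimum to a ball (Wang et al., 2015; Hong et al., 2019). Lemma 4 and inequality (8) below are comparisons of this type. To turn them into distances, we use the change of variables of Minty (1962). Approximate paths (Mairal and Yu, 2012; Ndiaye et al., 2019) control the objective value, but do not bound the number of exact patterns.

## 5 General Smooth Losses

We now consider
$$\min_{w\in\mathbb R^p}\ f(Xw)+\sum_{k=1}^d\lambda_kR_k(w),\qquad R_k(w)=\sum_{j=1}^pR_{kj}(w_j).\tag{g-P}$$
Here $f\ge0$ is convex with an $L$-Lipschitz gradient, and $F=f(0)>0$. Each $R_{kj}:\mathbb R\to[0,\infty)$ is convex and even, with $R_{kj}(0)=0$. This covers logistic regression and support vector machines with a smoothed hinge loss, with separate $\ell_1$ and $\ell_2$ weights for each group.

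The threshold of feature $j$ is $\tau_j(\lambda)=\sum_k\lambda_kR'_{kj}(0+)$. We scale the penalties so that $\lambda$ ranges over $[1,\Lambda]^d$.

**Theorem 12.** Suppose that $\tau_j(\mathbf 1)\ge\beta_0>0$ for all $j$, and let $\kappa=1+\sqrt{LF}/\beta_0$. Under model (2), the expected number of sign vectors of solutions of (g-P), over all $\lambda\in[1,\Lambda]^d$, is at most
$$C_d\left(\frac{p\,\kappa\log(2\Lambda)}\sigma\right)^d.$$

This bound has a smaller power of $p$ than Theorem 9, but it depends on the smallest threshold. Its proof counts shattered sets of features. A shattered set is entirely inactive at some solution, so its columns can be deleted and their noise treated as fresh.

## 6 Conclusions

We proved that the elastic net has polynomial smoothed complexity over its entire parameter space, and that the same holds with any fixed number of $\ell_1$ weights. The exponent of $1/\sigma$ equals the number of hyperparameters. We have not determined the best power of $p$. We also do not know whether the dependence on $\beta_0$ in Theorem 12 can be removed.

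## Appendix A. Detailed Proofs

All events below are projections of Borel sets, and so are measurable for the completed Gaussian measure.

### A.1 Proof for Lemma 2

Suppose that (KKT) holds with $w=0$. If $s_j\ne0$, then $j$ maximizes $|\langle x_j,y\rangle|$ in its group, and $s_j$ is the sign of $\langle x_j,y\rangle$. The maximizers are almost surely unique, so there are at most $2^m$ such patterns.

If $w\ne0$, then
$$\langle y,r\rangle=\|r\|^2+\alpha\|w\|^2+\sum_g\beta_g\|w_{G_g}\|_1>0.$$
Set
$$v=\frac w{\|w\|_1},\qquad u=\frac r{\langle y,r\rangle}-y,\qquad b=\frac{\langle y,r\rangle}{\|w\|_1},\qquad a=\frac\alpha b,$$
together with $z=X^\top(y+u)-av$ and $c_g=\|z_{G_g}\|_\infty$. By (KKT) and $\Pi Xw=-\Pi r$, this is a certificate. Since $z_jv_j\ge0$, we have $|z_j|\le|z_j+av_j|\le M(X)\|y+u\|$. ∎

### A.2 Proof for Lemma 3

(i) By (4), $\langle y+u,Xv\rangle=\langle c,\pi\rangle+a\|v\|^2$ and $\langle u,Xv\rangle=-b\|u\|^2$. The first expression in the lemma therefore equals $\langle y,Xv\rangle\le M(X)$. Also $b\|u\|=\|\Pi Xv\|\le M(X)$. The last bound follows from $\|v\|^2\ge1/p$.

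(ii) Let $t=\|u\|\ge U$, and let $J$ be the union of the groups with $c_g\le\sqrt t$. By (i), $\|v_{J^c}\|_1\le6/\sqrt t\le1/2$. Hence $J\ne\emptyset$ and $\|v_J\|\ge1/(2\sqrt p)$.

View $H=\Pi X_J$ as a map from $\mathbb R^J$ to $y^\perp$. Since $bt^2\le6$,
$$\|Hv_J\|\le bt+6\|v_{J^c}\|_1\le37/\sqrt t.$$
For $j\in J$, (4) gives $|\langle x_j,u\rangle|\le\sqrt t+6p+6\le2p\sqrt t$. Thus $\|H^\top u\|/\|u\|\le2p^{3/2}/\sqrt t$. Whether $H$ is tall or wide, its least singular value is therefore at most $\varepsilon=74p^{3/2}/\sqrt U$.

Now fix $J$. In an orthonormal basis of $y^\perp$, the entries of $H$ are independent Gaussians of variance $\sigma^2$. After transposing if necessary, $H$ has $l\le p$ columns and at least $l$ rows. If its least singular value is at most $\varepsilon$, then some column lies within $\sqrt l\,\varepsilon$ of the span of the others. For each column this has probability at most $\sqrt l\,\varepsilon/\sigma$. A union bound over the columns and the at most $2^m$ sets $J$ proves the claim. ∎

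### A.3 Proof for Lemma 4

Evaluating $\langle\Delta u,X\Delta v\rangle$ with each equation in (4) gives
$$-\langle\Delta u,\Delta(bu)\rangle=\langle\Delta v,\Delta z\rangle+\langle\Delta v,\Delta(av)\rangle.$$
Since $\langle v,z\rangle=\langle c,\pi\rangle$ and $\langle v',z'\rangle=\langle c',\pi'\rangle$,
$$\langle\Delta v,\Delta z\rangle=\Gamma+\sum_g\Delta c_g\,\Delta\pi_g.$$
By the Cauchy–Schwarz inequality,
$$\langle\Delta v,\Delta(av)\rangle=a\|v\|^2+a'\|v'\|^2-(a+a')\langle v,v'\rangle\ge\Delta\|v\|\,\Delta(a\|v\|).$$
The same holds for $u$ and $b$. Combining these relations proves the lemma. ∎

### A.4 Proof for Lemma 6

Choose one deep certificate for each pattern. Let $h\in[m]$ minimize $K_h$. Map each certificate to the point $\Phi$ with coordinates
$$\Phi_0=K_0b\|u\|-\frac{\|u\|}{K_0},\qquad \Phi_g=\frac{c_g-c_h}{K_g}-K_g\pi_g\quad(g\in[m],\ g\ne h).$$
If $d=m+1$, divide the certificates into classes according to the power of two $\rho$ with $\rho/2<\|v\|\le\rho$. There are at most $1+\log_2p$ classes. In this case we add the coordinate $\rho a\|v\|-\|v\|/\rho$. By Lemma 3(i) and Definition 5(i), $\Phi\in[-14,14]^d$ in both cases.

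Take two certificates in the same class. Since $\sum_g\Delta\pi_g=0$,
$$\sum_g\Delta c_g\,\Delta\pi_g=\sum_{g\ne h}\Delta(c_g-c_h)\,\Delta\pi_g.$$
Applying $-\xi\xi'\le(\xi-\xi')^2/4$ to each product in Lemma 4, with its factors rescaled as in $\Phi$, gives $\Gamma\le\|\Delta\Phi\|^2/4$.

If the patterns differ, we may assume that $0\ne s_j\ne s'_j$ for some $j$. Let $g=g(j)$. Then $c'_g-s_jz'_j\ge\eta K_g/2$, by Definition 5(iii) if $s'_j=0$ and by Definition 5(ii) if $s'_j=-s_j$. Hence
$$\Gamma\ge|v_j|(c'_g-s_jz'_j)\ge\zeta\eta/4.$$
Distinct points in a class are thus at distance at least $\sqrt{\zeta\eta}\ge\sigma/(57p^{3/2})$. A volume bound in $[-14,14]^d$ finishes the proof. ∎

### A.5 Proof for Lemma 7

Let $K_0$ be the least power of two that is at least $\max\{1,\|u\|\}$. Define $K_g$ in the same way from $\max\{1,c_g\}$. Since $c_g\le5\sqrt2K_0<8K_0$, the vector $K$ is a scale.

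Let $X'=T_{s,K}(X)$. Its columns have norm at most $5+5p\zeta+\eta\le6$. Put $v'=(v+\zeta\tilde s)/\omega$. Then $\|v'\|_1=\langle s,v'\rangle=1$ and $(I+B)v'=v/\omega$, so
$$\Pi X'v'=-(b/\omega)u.$$

Let $\tau=\langle\tilde s,z+av\rangle$, which lies in $[0,p+a]$. We have
$$X'^\top(y+u)=(I+B^\top)(z+av)+\eta s.$$
If $s_j=0$, the $j$-th coordinate of this vector is $(1-\eta)z_j$. If $s_j\ne0$, substituting $v=\omega v'-\zeta\tilde s$ shows that it is $c'_{g(j)}s_j+\omega av'_j$, where
$$c'_g=c_g+\eta-\frac{\zeta\tau}\omega-\frac{\zeta a}{K_g}.$$
As $a\le5p$, the two subtracted terms total at most $11p\zeta=\eta/2$. Hence $c_g+\eta/2\le c'_g\le c_g+\eta$.

We thus have a certificate $(v',u,z',\omega a,b/\omega,c')$ for $X'$, with $z'=X'^\top(y+u)-\omega av'$. It satisfies Definition 5(i). Either $K_g=1$ or $c_g>K_g/2$, and in both cases
$$c'_g-(1-\eta)c_g\ge\eta/2+\eta c_g\ge\eta K_g/2.$$
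This gives (ii) and the second part of (iii). The first part of (iii) follows from $\omega\le2$. ∎

### A.6 Proof for Lemma 8

Let $P$ be the law of $Z$, and let $Q$ be the law of
$$\frac{T_{s,K}(X)-\bar X}\sigma=Z(I+B)+W,\qquad W=\frac{\bar XB+\eta ys^\top}\sigma.$$
The matrix $B$ is block diagonal with respect to the support of $s$, and $\|B\|\le\max\{p\zeta,\eta\}=\eta$. Each column of $W$ has norm at most $2\eta/\sigma$.

After a rotation, which preserves $P$, the law $Q$ is a product of $np$ Gaussians $N(\mu_i,1+t_i)$ with $|t_i|\le3\eta$. Since $n\le\sigma^{-2}$,
$$\sum_i(t_i^2+\mu_i^2)\le13p\eta^2/\sigma^2.$$

Let $q=2p$, so that $q|t_i|\le1/2$. For one coordinate, the $q$-th moment of the likelihood ratio under $N(0,1)$ is
$$(1+t)^{-\frac{q-1}2}\big(1-(q-1)t\big)^{-\frac12}\exp\left(\frac{q(q-1)\mu^2}{2(1-(q-1)t)}\right)\le\exp\big(q^2(t^2+\mu^2)\big).$$
Here we used $-\log(1+x)\le-x+x^2$ for $|x|\le1/2$. Therefore
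$$\|dQ/dP\|_{L^q(P)}\le\exp(26p^2\eta^2/\sigma^2)<2.$$
Hölder's inequality gives the claim. ∎

### A.7 Proof for Theorem 9

By (3), the event $M(X)>5$ contributes at most $3^pe^{-2p}\le1$ to the expectation. Lemmas 2, 7 and 8 give
$$\mathbb E|\mathcal S_d(X)|\le2^m+1+2\sum_K\sum_s\Pr(X\in\mathcal F_{s,K})^{1-1/(2p)}.$$

Fix $K$ with $K_0=2^l$. By Lemma 3(ii) and Definition 5(i), the event $X\in\bigcup_s\mathcal F_{s,K}$ has probability at most
$$P_l=\min\{1,\,C_mp^3\sigma^{-1}2^{-l/2}\}.$$
Lemma 6 then gives $\sum_s\Pr(X\in\mathcal F_{s,K})\le NP_l$, where we may take $N\ge1$. By concavity over the $3^p$ vectors $s$,
$$\sum_s\Pr(X\in\mathcal F_{s,K})^{1-1/(2p)}\le\sqrt3\,(NP_l)^{1-1/(2p)}\le\sqrt3\,N\sqrt{P_l}.$$
There are $(l+4)^m$ scales with $K_0=2^l$, and
$$\sum_{l\ge0}(l+4)^m\sqrt{P_l}\le C_m\log^{m+1}(2p/\sigma).$$
Substituting the value of $N$ proves the theorem. ∎

### A.8 Proof for Theorem 10

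The design is block diagonal with $d$ blocks. We show that each block can be assigned any vector $\epsilon\in\{\pm1\}^k$, independently of the others. In a block with $\ell_1$ weight $\beta$, write $r=\beta\theta$ and $w=\beta\mu$. For a nonnegative solution, (KKT) becomes
$$\frac y\beta=\theta+X\mu,\qquad \langle x_j,\theta\rangle=1+\alpha\mu_j\ \ (j\text{ active}),\qquad |\langle x_j,\theta\rangle|\le1\ \ (j\text{ inactive}).\tag{5}$$
Let $\alpha_0=k^{-30}$, and assume $0\le\alpha\le2\alpha_0$ throughout.

**A reference gadget.** We need a direction whose inner product with $\theta$ is almost exactly 1 for all the parameter values used. For $l\in[k]$, let
$$q_l=\prod_{j\in[k]\setminus\{l\}}\frac{j^2}{j^2-l^2},\qquad\text{so that}\qquad |q_l|=\frac{2(k!)^2}{(k-l)!\,(k+l)!}\le2.$$
Partial fractions in $\alpha$ give
$$\sum_{l=1}^k\frac{q_l}{1+\alpha l^2}=1-\prod_{l=1}^k\frac{\alpha l^2}{1+\alpha l^2}.$$

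The gadget has coordinate vectors $e_{l,h}$ for $l\in[k]$ and $h\in\{1,2\}$. Its features are $e_{l,h}/l$, all of them active, and its responses are $y_{l,h}=2kh$. Define
$$\rho=\sum_{l=1}^k\frac{q_l}l\,(2e_{l,1}-e_{l,2}).$$
Suppose that the other features contribute $\nu\rho$ to $X\mu$ in these coordinates. The equations in (5) then give
$$\mu_{l,h}=\frac{l\,(2kh/\beta-\nu\rho_{l,h}-l)}{1+\alpha l^2},\qquad \langle\rho,\theta\rangle=\sum_{l=1}^k\frac{q_l(1-5\alpha\nu q_l)}{1+\alpha l^2}.$$
The second quantity does not depend on $\beta$, and
$$|1-\langle\rho,\theta\rangle|\le(\alpha k^2)^k+20k\alpha|\nu|.\tag{6}$$
If $1/\beta\ge9k$ and $|\nu|\le3k^2$, then $\mu_{l,h}\ge1$ for all $l$ and $h$.

**A block.** A block has coordinate vectors $e_0,\dots,e_k$ and $k$ disjoint gadgets, with reference vectors $\rho_1,\dots,\rho_k$. The response is zero on $e_1,\dots,e_k$. For $1\le i\le k+1$, put
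$$\xi_i=\frac{2^{-i}}{4k},\qquad \delta_i=(k-i+1)\xi_i,\qquad o_i=k\delta_i,$$
and let $o_0=10k$. For $i\in[k]$, we have $\delta_i=2\delta_{i+1}+\xi_i\le1/8$. For each such $i$, add the two features
$$x_{i,\pm}=\pm e_{i-1}-e_i+\gamma_{i,\pm}\rho_i,\qquad \gamma_{i,\pm}=1-\delta_i\mp o_{i-1}+o_i.$$
Note that $|\gamma_{i,\pm}|\le12k$. Writing $\theta_i=o_i+t_i$, we obtain
$$\langle x_{i,\pm},\theta\rangle=1\pm t_{i-1}-t_i-\delta_i-\gamma_{i,\pm}\big(1-\langle\rho_i,\theta\rangle\big).\tag{7}$$

Fix $\epsilon\in\{\pm1\}^k$. We make $x_{i,\epsilon_i}$ active, with coefficient $\mu_i$, and $x_{i,-\epsilon_i}$ inactive. Starting from $t_k=\mu_{k+1}=0$, we solve (5) for $i=k,\dots,1$ while maintaining
$$|t_i|\le2\delta_{i+1},\qquad 0\le\mu_{i+1}\le2k\delta_{i+1}.$$

The equation in coordinate $e_i$ is $\mu_i=o_i+t_i+\epsilon_{i+1}\mu_{i+1}$, where the last term is zero for $i=k$. It gives $\xi_i\le\mu_i\le2k\delta_i$. Gadget $i$ has $\nu=\gamma_{i,\epsilon_i}\mu_i$, so $|\nu|\le3k^2$. By (6), the bound $\mu_i\le2k^2\xi_i$ and the choice of $\alpha_0$,
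$$\alpha\mu_i+12k\,|1-\langle\rho_i,\theta\rangle|\le\xi_i/8.$$

The equation for $x_{i,\epsilon_i}$ now determines $t_{i-1}$. By (7), $\epsilon_it_{i-1}$ is within $\xi_i/8$ of $t_i+\delta_i$, which lies in $[\xi_i,2\delta_i-\xi_i]$. Hence $7\xi_i/8\le\epsilon_it_{i-1}\le2\delta_i$, and the induction continues. Equation (7) also gives
$$0\le\langle x_{i,-\epsilon_i},\theta\rangle\le1-\xi_i.$$

Only the equation in coordinate $e_0$ remains. Let $\mu_0=\theta_0+\epsilon_1\mu_1$. Both $\theta_0$ and $\mu_0$ are continuous in $\alpha$ and independent of $\beta$, and
$$9k\le\mu_0\le11k,\qquad 8k\le\theta_0-1\le11k.$$

**Choosing the hyperparameters.** For $g\le m$, block $g$ belongs to group $g$ and has response 1 on $e_0$. Its remaining equation holds when $1/\beta_g=\mu_0^{(g)}$. If $d=m$, we take $\alpha=0$.

If $d=m+1$, the last block belongs to group 1. It has response $1/\alpha_0$ on $e_0$ and one more active feature, $e_0$ itself, with coefficient $(\theta_0-1)/\alpha$. Its remaining equation is
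$$\frac{\mu_0^{(1)}}{\alpha_0}=\mu_0^{(m+1)}+\frac{\theta_0^{(m+1)}-1}\alpha.$$
The right side is larger than the left at $\alpha=\alpha_0/2$ and smaller at $\alpha=2\alpha_0$, so a solution exists between them. In both cases, all $2^{kd}$ choices of signs give distinct patterns.

**Stability.** Fix one of these patterns, its support $A$ and its hyperparameters. All the inequalities in (KKT) hold with slack at least $2^{-k}(dk)^{-O(1)}$. The data and the solution have norm $(dk)^{O(1)}$.

We also have $\|(X_A^\top X_A+\alpha I)^{-1}\|\le(dk)^{O(1)}$. For $d=m+1$, this follows from $\alpha\ge\alpha_0/2$. For $d=m$, any vector $\mu$ can be recovered from $X_A\mu$ by a linear map of polynomial norm. Indeed, the coordinates $e_k,\dots,e_1$ give $\mu_k,\dots,\mu_1$ as signed partial sums, and the gadget coordinates then give the other entries.

By (1), the map $X\mapsto(w_A,X^\top r)$ is therefore $(dk)^{O(1)}$-Lipschitz on a ball of radius $(dk)^{-O(1)}$. So all $2^{kd}$ patterns survive every perturbation of norm at most $2^{-k}(dk)^{-O(1)}$. Normalizing $X$ and $y$ changes this threshold by a polynomial factor. For a sufficiently large $C$, inequality (3) completes the proof. ∎

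### A.9 Proof for Corollary 11

We use two facts about polynomials in a fixed number $d$ of variables (Basu et al., 2006). First, one can test a semialgebraic set for emptiness, and minimize a continuous rational function on a compact one, with a number of operations polynomial in the number and degrees of the polynomials involved. Second, $Q$ polynomials of degree at most $D$ realize at most $(CQD)^d$ sign vectors.

(i) Let $\Omega_s\subseteq(0,\infty)^{m+1}$ be the set of hyperparameters at which $s$ is a pattern. By (1), it is relatively closed and is described by at most $2p$ polynomial inequalities of degree at most $p+1$. These finitely many sets cover a connected space, so the intersection graph of the nonempty ones is connected.

At a point of $\Omega_s\cap\Omega_{s'}$, both patterns satisfy (KKT) with the same $w$, by uniqueness. So does every vector that agrees with $s$ or $s'$ in each coordinate. The patterns are therefore connected by changes of a single coordinate.

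A graph search from $s=0$ lists them all, using at most $2p$ emptiness tests per pattern. We minimize $V$ on the intersection of each $\Omega_s$ with the box and keep the best point. The cost is $|\mathcal S_{m+1}(X)|$ times a polynomial, and Theorem 9 applies.

(ii) Let $S=\sum_t|\mathcal S_{m+1}(X_t)|$. Round each $\ell_t$ down to a multiple of $1/T$. The rounded vector is determined by the signs of at most $(2p+T)S$ polynomials of degree $O(p)$, so it takes at most $(CpTS)^{2(m+1)}$ values. Symmetrization and Massart's finite class lemma bound the expected supremum by
$$\frac2T+C_m\,\mathbb E\sqrt{\frac{\log(CpTS)}T}.$$
Jensen's inequality and Theorem 9 give the claim. ∎

### A.10 Proof for Theorem 12

Cover $[1,\Lambda]^d$ by $O(\log(2\Lambda))^d$ dyadic boxes. Rescaling the penalties reduces each box to $[1,2]^d$ and does not decrease the thresholds. By (3), we may restrict attention to $M(X)\le5$.

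**Cells.** For a solution $w$ at $\lambda$, let $r=-\nabla f(Xw)$ and $R=(R_k(w))_k$. Comparison with $w=0$ gives $R\in[0,F]^d$. Optimality gives $|\langle x_j,r\rangle|\le\tau_j(\lambda)$ if $w_j=0$, and $\mathrm{sign}(w_j)\langle x_j,r\rangle\ge\tau_j(\lambda)$ otherwise.

By convexity and smoothness, the objective at any $w'$ exceeds its minimum by at least $\|r-r'\|^2/(2L)$. Adding this inequality for two solutions yields $\|\Delta r\|^2/L\le-\langle\Delta\lambda,\Delta R\rangle$. Hence the point $\Phi=\lambda-R/F\in[0,2]^d$ satisfies
$$\|\Delta\Phi\|^2\ge\|\Delta\lambda\|^2+\frac{\|\Delta r\|^2}{LF}.\tag{8}$$

Partition $[0,2]^d$ into at most $C_dh^{-d}$ cells of diameter at most $h=\sigma/(200p\kappa)$. Fix a cell, and consider the solutions whose $\Phi$ lies in it. No feature takes both nonzero signs among them, since that would require $2\beta_0\le5h\sqrt{LF}$. It thus suffices to count their supports.

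**Shattering.** A family of sets shatters at least as many sets as it contains (Pajor, 1985). We bound the probability that the supports shatter a fixed nonempty $S\subseteq[p]$.

Condition on the columns outside $S$. If $S$ is shattered, some solution in the cell vanishes on $S$. It also solves the problem with the columns in $S$ deleted, and has the same $\Phi$ there. We may therefore assume that this reduced problem has a solution in the cell. Fix one, with parameter $\lambda^0$ and dual vector $r^0$, using only the conditioned columns.

Applying (8) once to each problem shows that every solution of the full problem in the cell satisfies
$$\|\lambda-\lambda^0\|\le2h,\qquad \|r-r^0\|\le2h\sqrt{LF}.$$
Each $j\in S$ is active at one such solution and inactive at another. With $\tau_j^0=\tau_j(\lambda^0)\ge\beta_0$, it follows that
$$\Big||\langle x_j,r^0\rangle|-\tau_j^0\Big|\le2h\tau_j^0+10h\sqrt{LF}\le10h\kappa\tau_j^0.\tag{9}$$

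Together with $\|x_j\|\le5$, this forces $\|r^0\|\ge\tau_j^0/10$. In that case, the variables $\langle x_j,r^0\rangle$ for $j\in S$ are independent Gaussians with standard deviations at least $\sigma\tau_j^0/10$. Each satisfies (9) with probability at most $160h\kappa/\sigma\le1/p$.

Thus, on the event $M(X)\le5$, the expected number of shattered sets is at most $\sum_Sp^{-|S|}=(1+1/p)^p\le e$. Summing over the cells and the boxes proves the theorem. ∎
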